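# Distance Estimation Between Unknown Binary Matrices up to Translation Using Sublinear Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $B$ be unknown $n\times n$ binary matrices, accessible only through an Inner Product (IP) oracle that projects a row or a column on a chosen vector in $\{0,1\}^n$. Bishnu, Ghosh and Mishra determined, up to polylogarithmic factors, how many queries are needed to estimate the Hamming distance between $A$ and $B$. Their problem presumes that the matrices are already aligned. We ask what it costs when the alignment is unknown too.

Let $D$ be the least Hamming distance between $A$ and a cyclic translate of $B$, or $1$ if that distance is zero. We give an adaptive algorithm that, with high probability, returns $(1\pm\epsilon)$-approximations to the distances at all $n^2$ translations using $(\sqrt n+n/\sqrt D)\,\mathrm{poly}(\log n,1/\epsilon)$ queries. For constant $\epsilon\le 1/2$ and every $D\le n^2/10$, this is optimal up to polylogarithmic factors, even for estimating $D$ alone. In the same range, a non-adaptive algorithm needs $\Omega(n/(D^{1/4}\sqrt{\log n}))$ queries to tell distance $0$ from distance at least $D$.

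## 1 Introduction

Bishnu, Ghosh and Mishra [BGM21] showed that the Hamming distance $D$ between two unknown $n\times n$ matrices can be estimated from about $n/\sqrt D$ projections of their rows and columns. A main motivation was the comparison of binary images. But two copies of an image that are offset by one pixel may disagree in half of their entries. One usually wants the distance after the best translation, together with that translation.

This raises the question studied here: *how many row and column projections are needed to compare two matrices that have not been aligned?* Running the algorithm of [BGM21] for every translation takes at least $n^2$ queries. We show that all translations can be handled together. Up to polylogarithmic factors, the price of not knowing the alignment is an additive $\sqrt n$.

**Notations.** Rows and columns, together called *lines*, are indexed by $\mathbb Z_n$, and $G=\mathbb Z_n^2$. The translate of a matrix $X$ by $s\in G$ is $X^s(g)=X(g+s)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the entrywise inner product and Euclidean norm of vectors and matrices. $\mathbf D_M(A,B)$ is the number of positions where $A$ and $B$ differ. *With high probability* means with probability at least $1-n^{-c}$, for any desired constant $c$. The notation $\widetilde O(\cdot)$ hides a factor $\mathrm{poly}(\log n,1/\epsilon)$.

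### 1.1 Query oracle, problem statement and our results

**Definition 1.1 (Shift distance).** For $A,B\in\{0,1\}^{n\times n}$, let
$$f(s)=\mathbf D_M(A,B^s)\qquad\text{and}\qquad \mathbf D_S(A,B)=\min_{s\in G}f(s).$$

We use the oracle of [BGM21].

**Inner Product (IP):** A query names one of the matrices, a line $x$ of it, and a vector $v\in\{0,1\}^n$. The answer is $\langle x,v\rangle$.

**Our results.** The main result is the following algorithm.

**Theorem 1.2 (Main result).** *Let $A,B\in\{0,1\}^{n\times n}$ and $D=\max\{1,\mathbf D_S(A,B)\}$. There is an adaptive algorithm that is given IP access to $A$ and $B$ and a parameter $\epsilon\in(0,1)$, but not $D$, with the following guarantee. With high probability, it returns a $(1\pm\epsilon)$-approximation to $f(s)$ for every $s\in G$ and makes $\widetilde O(\sqrt n+n/\sqrt D)$ queries.*

The smallest estimate approximates $\mathbf D_S(A,B)$ and identifies a nearly optimal translation. Table 1 compares the theorem with our lower bounds.

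| | Aligned [BGM21] | Up to translation | Up to translation, non-adaptive |
|---|---|---|---|
| Upper bound | $\widetilde O\big(\frac n{\sqrt D}\big)$ | $\widetilde O\big(\sqrt n+\frac n{\sqrt D}\big)$ (Theorem 1.2) | not studied here |
| Lower bound | $\Omega\big(\frac n{\sqrt D}\big)$ | $\Omega\big(\sqrt{\frac n{\log n}}+\frac n{\sqrt D}\big)$ (Theorem 4.1) | $\Omega\big(\frac n{D^{1/4}\sqrt{\log n}}\big)$ (Theorem 4.2) |

*Table 1: IP queries for binary matrices at distance $D$, where $1\le D\le n^2/10$.*

For example, when $D=n$, about $\sqrt n$ queries suffice whether or not the matrices are aligned. Without adaptivity, the unaligned problem needs about $n^{3/4}$ or more.

**Remark 1.** We count only queries. The algorithm outputs $n^2$ numbers, so its running time is not sublinear.

**Remark 2.** Theorem 1.2 also covers non-cyclic translations of images on a zero background: pad both images with zeros to size $2n\times 2n$.

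### 1.2 Related work

With queries to single entries, Korman, Reichman and Tsur [KRT11] proved an $\Omega(n)$ lower bound for image matching, even with additive error a small constant times $n^2$. Sampling the entries of both images at rate about $1/\sqrt D$ gives the folklore birthday bound $\widetilde O(n^2/\sqrt D)$ for our problem. See Jin and Kociumaka [JK25] for such upper and lower bounds for strings.

The shift distance of strings has been studied in sketching [AGMP13, GKKPU20]. There a summary may depend on the entire input, whereas an IP query sees a single line. Both terms in our bound come from this restriction.

We borrow several ideas.

- Our row sketch applies coordinated sampling for inner products [DFMSZ24] to Fourier coefficients. It finds the sample as in precision sampling [AKO11].
- Short random walks are used to sample edges in [ERR19]. We need many dependent samples with a small covariance matrix, and Lemma 2.5 provides them.
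- Averaging a few random translates is a technique of Croot and Sisask [CS10].
- The closest precedent for Lemma 3.1 is [SCC26, Section 2]. It uses sums of good shifts to reduce string comparison at distance at most $h$ to $h\cdot\mathrm{polylog}$ exceptional positions. That reduction reads the whole input, while ours is linear and can be simulated by the oracle.

To our knowledge, distance up to translation has not been studied under row and column projections.

**Organization of the paper.** Section 2 treats sparse matrices with additive error. Section 3 reduces Theorem 1.2 to that case. Section 4 proves the lower bounds. The row sketch is constructed in Appendix A.

## 2 Correlations between two sparse matrices

Call a matrix *$(m,W)$-sparse* if its entries are multiples of $1/m$ in $[-1,1]$ and at most $W$ of them are nonzero. Here $m$ is a positive integer and $W\ge1$. In this section and in Appendix A, $0<\delta\le 1/10$, and $\widetilde O(\cdot)$ hides $\mathrm{poly}(\log n,\log m,1/\delta)$.

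**Lemma 2.1 (Estimating all correlations).** *Suppose we are given $m,W,\delta$ and IP access to $(m,W)$-sparse matrices $X$ and $Y$. With $\widetilde O(\sqrt n+n/\sqrt W)$ queries we can, with high probability, estimate $\langle X,Y^s\rangle$ to within $\delta W$ for all $s\in G$.*

### 2.1 Technical preliminaries to prove Lemma 2.1

**Proposition 2.2.**

1. *([BGM21, Lemma 2.5], with the second matrix zero.) With high probability, $\widetilde O(1)$ IP queries give a $(1\pm\delta)$-approximation to the number of nonzero entries of a line.*
2. *([Ach03].) Let $y\in\mathbb R^N$, and let $r_1,\dots,r_k$ be independent and uniform in $\{-1,1\}^N$. For a suitable $k=O(\log(1/\kappa))$, the number $\frac3{2k}\sum_j\langle y,r_j\rangle^2$ lies in $[\|y\|^2,2\|y\|^2]$ with probability at least $1-\kappa$.*

**Observation 2.3.** *With high probability, $\widetilde O(1)$ queries produce a uniformly random nonzero position of a nonzero line.*

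*Proof.* Order the positions at random and find the first nonzero one by binary search. A prefix containing a nonzero entry has a nonzero sum over a random subset with probability at least $1/2$. So each step of the search can be decided with logarithmically many queries. ∎

We amplify these primitives so that, with high probability, no call fails, and we analyze their error-free versions. Each line's estimate in Proposition 2.2(1) is computed at most once, with its own coins. We may therefore regard all these estimates as correct numbers fixed in advance.

**Lemma 2.4 (Sketching a row).** *Using a common random string, we can compute a sketch of any row of an $(m,W)$-sparse matrix with $\widetilde O(1)$ queries to that row. For any two such rows $x,y$ and any $b\in\mathbb Z_n$, their sketches determine $\sum_jx_jy_{j+b}$ to within $\delta\|x\|\|y\|$, with high probability.*

The proof is in Appendix A.

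**Overview of the algorithm.** We sketch some rows of $X$ and some rows of $Y$. By the birthday paradox, each vertical shift should bring enough sketched rows into alignment. Lemma 2.4 then handles all horizontal shifts.

Uniformly chosen rows do not suffice. If the nonzero entries fill a $\sqrt W\times\sqrt W$ block, we need about $W^{1/4}$ of its rows, and each takes $n/\sqrt W$ trials to find. Instead, we use a few random lines as *seeds* and reach many rows from each seed by random walks. The resulting samples are dependent. The next lemma bounds this dependence in the norm that the birthday argument needs.

**Lemma 2.5 (Sampling rows with small covariance).** *Let $X$ be $(m,W)$-sparse, with $d(i)$ nonzero entries in row $i$. There is a random vector $w\in\mathbb R_{\ge0}^n$, supported on the nonzero rows, with the following properties.*

1. *$\mathbb E w_i=1$ whenever $d(i)>0$.*
2. *The vector $z$ defined by $z_i=\sqrt{d(i)}\,w_i$ satisfies $\|\mathrm{Cov}(z)\|\le\delta^2W$.*
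3. *We can compute a vector $\widehat w$ whose coordinates are $(1\pm3\delta)$-approximations to those of $w$. The expected number of queries and the expected support size are $\widetilde O(\sqrt n+n/\sqrt W)$.*

Recall that the matrix norm in (2) is the entrywise (Frobenius) norm.

*Proof.* Consider the bipartite graph whose vertices are the $2n$ lines and whose edges are the nonzero entries of $X$. Let $d(u)$ be the degree of $u$, and let $\widehat d(u)$ be its $(1\pm\delta)$-approximation. Sums below range over non-isolated vertices. Put
$$K=\lceil\log_2n\rceil+1,\qquad p=\frac{4K}{\delta^2\sqrt W},\qquad \lambda=\sqrt{n/W}.$$
If $p>1$, then $n=\widetilde O(n/\sqrt W)$, and we take $w_i=\widehat w_i=1$ for every nonzero row. So assume $p\le1$.

**A stopped walk.** Start a simple random walk $u_0,u_1,\dots$ at a nonzero row $u_0=i$. Stop it at the first $\ell\ge1$ with $\widehat d(u_\ell)\le2\widehat d(u_{\ell-1})$. Until then the estimated degree more than doubles at each step, so $\ell\le K$. Let $\pi_i(u)$ be the probability of stopping at $u$.

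A final step from $v$ to $u$ requires $d(u)\le3d(v)$. Given the past, it has probability $1/d(v)\le3/d(u)$. Summing over the possible stopping times gives
$$\sum_u\pi_i(u)=1,\qquad \pi_i(u)\le \frac{3K}{d(u)}.\tag{1}$$

**Reversing the walk.** A *token* released at $u$ chooses $\ell\in\{1,\dots,K\}$ uniformly and performs a simple random walk $v_0=u,v_1,\dots,v_\ell$. It *lands on $i$* if $v_\ell$ is row $i$ and $(v_\ell,\dots,v_0)$ is a complete trajectory of the stopped walk. Otherwise it is discarded. A token can be simulated with $\widetilde O(1)$ queries.

For any path from $i$ to $u$, its probability multiplied by $d(i)$ equals the probability of its reverse multiplied by $d(u)$. Hence
$$\Pr[\text{a token from $u$ lands on }i]=\frac{d(i)\pi_i(u)}{K\,d(u)}.\tag{2}$$
A token lands on at most one row, so
$$\sum_i d(i)\pi_i(u)\le K\,d(u).\tag{3}$$

**The weights.** Make each line a seed independently with probability $p$. A non-isolated seed $u$ releases $k_u=\lceil\lambda\widehat d(u)\rceil$ independent tokens. Starting from $w=0$, each of its tokens that lands on $i$ adds
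$$\frac{K\,d(u)}{p\,k_u\,d(i)}$$
to $w_i$. By (2) and (1), $\mathbb Ew_i=\sum_u\pi_i(u)=1$.

We compute $\widehat w$ by using $\widehat d$ in place of $d$ in each increment. This changes the increment by a factor within $1\pm3\delta$. The expected number of seeds and tokens is
$$O\big(p(n+\lambda W)\big)=\widetilde O\big(n/\sqrt W+\sqrt n\big).$$
This proves properties 1 and 3.

**The covariance.** Let $z^{(u)}$ be the contribution of $u$ to $z$. These vectors are independent. Define $a_u(i)=\sqrt{d(i)}\,\pi_i(u)$.

The contribution $\zeta$ of one token from $u$ has at most one nonzero coordinate. By (2),
$$\mathbb E\zeta=\frac{a_u}{pk_u},\qquad \mathbb E\,\zeta\zeta^{\mathsf T}=\frac{K\,d(u)}{p^2k_u^2}\,\mathrm{diag}_i\big(\pi_i(u)\big).$$
Since $k_u\ge\lambda d(u)/2$, we have, in the positive semidefinite order,
$$\mathrm{Cov}(z^{(u)})\preceq p\Big(k_u^2\,(\mathbb E\zeta)(\mathbb E\zeta)^{\mathsf T}+k_u\,\mathbb E\,\zeta\zeta^{\mathsf T}\Big)\preceq\frac1p\Big(a_ua_u^{\mathsf T}+\frac{2K}\lambda\,\mathrm{diag}_i\big(\pi_i(u)\big)\Big).$$
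Summing over $u$ and using (1),
$$0\preceq\mathrm{Cov}(z)\preceq\frac1p\Big(\sum_ua_ua_u^{\mathsf T}+\frac{2K}{\lambda}I\Big).\tag{4}$$

Take any two vertices, named so that $d(u)\le d(u')$. By (1) and (3),
$$0\le\langle a_u,a_{u'}\rangle=\sum_id(i)\pi_i(u)\pi_i(u')\le K\,d(u)\cdot\frac{3K}{d(u')}\le3K^2.$$
Also $\sum_{u,u'}\langle a_u,a_{u'}\rangle=\sum_id(i)\le W$. Therefore
$$\Big\|\sum_ua_ua_u^{\mathsf T}\Big\|^2=\sum_{u,u'}\langle a_u,a_{u'}\rangle^2\le3K^2W.$$
The matrix $(2K/\lambda)I$ has norm $2K\sqrt W$. The Frobenius norm is monotone on positive semidefinite matrices, so (4) gives $\|\mathrm{Cov}(z)\|\le4K\sqrt W/p=\delta^2W$. ∎

### 2.2 Proof of Lemma 2.1

Apply Lemma 2.5 independently to $X$ and $Y$, obtaining weights $w$ and $w'$. Sketch every row of positive weight.

Fix $s=(a,b)$ and put $R_i=\sum_jX(i,j)\,Y(i+a,j+b)$, so that $\langle X,Y^s\rangle=\sum_iR_i$. Let $\widehat R_i$ be the estimate of $R_i$ given by the sketches. We output
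$$\widehat Z=\sum_i\widehat R_i\,\widehat w_i\,\widehat w'_{i+a}.$$
Only sketched rows contribute, and the queries do not depend on $s$.

**The ideal estimator.** Let $d_i$ and $d_i'$ count the nonzero entries in row $i$ of $X$ and row $i+a$ of $Y$. Put
$$z_i=\sqrt{d_i}\,w_i,\qquad z_i'=\sqrt{d_i'}\,w'_{i+a},\qquad r_i=\frac{R_i}{\sqrt{d_id_i'}},$$
with $r_i=0$ if the denominator vanishes. By Cauchy–Schwarz, $|r_i|\le1$. By independence, $Z=\sum_ir_iz_iz_i'$ has mean $\langle X,Y^s\rangle$.

Write $z=\bar z+\xi$ and $z'=\bar z'+\xi'$, where $\bar z,\bar z'$ are the means. Then $\|\bar z\|^2,\|\bar z'\|^2\le W$, and
$$Z-\mathbb EZ=\sum_ir_i\xi_i\bar z_i'+\sum_ir_i\bar z_i\xi_i'+\sum_ir_i\xi_i\xi_i'.$$
The three sums are uncorrelated. Let $\Sigma,\Sigma'$ be the covariance matrices of $z,z'$. The last sum has variance $\sum_{i,j}r_ir_j\Sigma_{ij}\Sigma'_{ij}\le\|\Sigma\|\|\Sigma'\|$. Thus
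$$\mathrm{Var}\,Z\le W\|\Sigma\|+W\|\Sigma'\|+\|\Sigma\|\|\Sigma'\|\le3\delta^2W^2.$$
By Chebyshev's inequality, $|Z-\langle X,Y^s\rangle|\le18\delta W$ with probability at least $0.99$.

**The computed estimator.** With high probability, $|\widehat R_i-R_i|\le\delta\sqrt{d_id_i'}$ for all $i$. In that case
$$|\widehat Z-Z|\le\big((1+\delta)(1+3\delta)^2-1\big)\sum_iz_iz_i'\le9\delta\sum_iz_iz_i'.$$
The last sum is nonnegative and has mean $\sum_i\sqrt{d_id_i'}\le W$. So it is at most $100W$ with probability at least $0.99$.

Abort a run, and output zeros, if it exceeds $100$ times the bound on its expected number of queries. For each $s$, a run then has error $O(\delta W)$ with probability at least $0.9$. Take medians of $O(\log n)$ independent runs and apply a union bound over $s$. Dividing $\delta$ by a constant completes the proof. ∎

## 3 Distance between two arbitrary binary matrices

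We now prove Theorem 1.2. Applied directly to $A$ and $B$, Lemma 2.1 has error proportional to their numbers of ones, which may far exceed their distance. So we first subtract a common background. It must be close to both matrices, and nearly invariant under every translation still being considered.

**Lemma 3.1 (Removing the background).** *Let $\tau\ge1/2$ and $0<\gamma\le1/10$. Let $S\subseteq G$ contain $0$, and suppose $f(s)\le2\tau$ for all $s\in S$. Put*
$$\eta=\frac{\gamma^2}{32\ln n},\qquad \Lambda=\frac{2\ln n}\eta,\qquad m=\Big\lceil\frac{400\Lambda}{\gamma^2}\Big\rceil,\qquad W=(400m\Lambda+2)\tau.$$
*There is a distribution $\mu$ on $G$, determined by $S$ and $\eta$, with the following property. Draw $t_1,\dots,t_m$ independently from $\mu$, and let $C=\frac1m\sum_jB^{t_j}$. With probability at least $0.98$:*

1. *$A-C$ and $B-C$ are $(m,W)$-sparse;*
2. *$\|C-C^s\|\le3\gamma\sqrt\tau$ for all $s\in S$.*

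*Proof.* For $t$ in the subgroup generated by $S$, let $|t|$ be the least number of elements of $S\cup(-S)$ that sum to $t$. For $s\in S$ we have $\mathbf D_M(B,B^s)\le f(0)+f(s)\le4\tau$. Translation invariance and the triangle inequality give
$$\|B^t-B\|^2=\mathbf D_M(B^t,B)\le4\tau|t|.\tag{5}$$

On this subgroup let $\mu(t)=e^{-\eta|t|}/Z_0$, where the normalizing constant satisfies $Z_0\ge1$. The entropy of $\mu$ is $\eta\,\mathbb E|t|+\ln Z_0$, and it is at most $\ln|G|=2\ln n$. Hence $\mathbb E|t|\le\Lambda$.

The entries of $A-C$ and $B-C$ are multiples of $1/m$ in $[-1,1]$. By (5), $B-C$ has at most $4\tau\sum_j|t_j|$ nonzero entries. By Markov's inequality, this is at most $400m\Lambda\tau$ with probability at least $0.99$. The matrix $A-C$ has at most $f(0)\le2\tau$ further nonzero entries. This proves part 1.

Let $\bar B=\mathbb E\,B^t$. For $s\in S$, the lengths $|t-s|$ and $|t|$ differ by at most $1$, so $|\mu(t-s)-\mu(t)|\le2\eta\,\mu(t)$. These differences sum to zero over $t$. Therefore
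$$\|\bar B^s-\bar B\|=\Big\|\sum_t\big(\mu(t-s)-\mu(t)\big)(B^t-B)\Big\|\le2\eta\,\mathbb E\|B^t-B\|\le2\eta\sqrt{4\tau\Lambda}=\gamma\sqrt\tau.$$
Moreover,
$$\mathbb E\|C-\bar B\|^2\le\frac1m\,\mathbb E\|B^t-B\|^2\le\frac{\gamma^2\tau}{100}.$$
So $\|C-\bar B\|\le\gamma\sqrt\tau$ with probability at least $0.99$. Part 2 follows by the triangle inequality. ∎

**Lemma 3.2 (Estimation with respect to a parameter $\tau$).** *Suppose we are given $\tau\ge1/2$ and a nonempty set $S\subseteq G$ on which $f\le2\tau$. With $\widetilde O(\sqrt n+n/\sqrt\tau)$ queries we can, with high probability, estimate $f(s)$ to within $\epsilon\tau/4$ for all $s\in S$.*

*Proof.* Choose $s_0\in S$. Replacing $B$ by $B^{s_0}$ and $S$ by $S-s_0$, we may assume $0\in S$. Apply Lemma 3.1 with $\gamma=\epsilon/60$, and let $X=A-C$ and $Y=B-C$.

An IP query to a translate of $B$ is an IP query to $B$. So a query to $X$ or $Y$ costs $m+1=\widetilde O(1)$ queries to $A$ and $B$.

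Suppose the conclusions of Lemma 3.1 hold. For $s\in S$ we have $A-B^s=(X-Y^s)+(C-C^s)$ and $\|A-B^s\|^2=f(s)\le2\tau$. It follows that
$$\big|f(s)-\|X-Y^s\|^2\big|\le3\gamma\sqrt\tau\,\big(2\sqrt{2\tau}+3\gamma\sqrt\tau\big)\le10\gamma\tau.$$
Now expand
$$\|X-Y^s\|^2=\langle X,X\rangle+\langle Y,Y\rangle-2\langle X,Y^s\rangle.$$
Apply Lemma 2.1 to the pairs $(X,X)$, $(Y,Y)$ and $(X,Y)$ with $\delta=\gamma\tau/W$. Since $1/\delta=\widetilde O(1)$ and $W\ge\tau$, the cost is as claimed. Each inner product is estimated to within $\gamma\tau$, so the total error is at most $14\gamma\tau\le\epsilon\tau/4$.

We enforce the query budget even when the conclusions of Lemma 3.1 fail. A run succeeds with probability at least $0.9$, and we take medians of $O(\log n)$ runs. ∎

**Proof of Theorem 1.2.** Start with $S=G$ and $\tau=n^2$. While $S\neq\emptyset$ and $\tau\ge1/2$, perform the following round.

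1. Compute estimates $\widehat f(s)$ for $s\in S$ by Lemma 3.2.
2. For each $s\in S$ with $\widehat f(s)>3\tau/4$, report $\widehat f(s)$ and remove $s$ from $S$.
3. Halve $\tau$.

At the end, report $0$ for every remaining $s$.

The invariant is that $f\le2\tau$ on $S$. It holds initially. A shift that survives Step 2 has $f(s)\le\tau$, so the invariant holds again after Step 3. There are $O(\log n)$ rounds, and with high probability all of them succeed.

A shift removed in Step 2 has $f(s)>\tau/2$, so its error is at most $\epsilon\tau/4<\epsilon f(s)$. A shift remaining at the end has $f(s)\le2\tau<1$, so its reported value is exact.

Every executed round has $\tau\ge1/2$. It also has $S\ne\emptyset$, and hence $\mathbf D_S(A,B)\le2\tau$. Thus $\tau\ge D/2$ in every round, which gives the query bound. ∎

**Remark 3.** For $T\ge1$, stop as soon as $\tau<T/2$ and test whether $S$ is empty. This distinguishes $\mathbf D_S=0$ from $\mathbf D_S\ge T$ with $\widetilde O(\sqrt n+n/\sqrt T)$ queries.

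## 4 Lower bound results

In this section $n$ is sufficiently large, $T$ is an integer with $1\le T\le n^2/10$, and all matrices are binary.

**Theorem 4.1.** *Suppose an algorithm with IP access returns a $(1\pm\frac12)$-approximation to $\mathbf D_S(A,B)$ with probability at least $2/3$ on every input. Suppose also that, whenever $\mathbf D_S(A,B)=T$, it does so within $Q$ queries with probability at least $2/3$. Then*
$$Q=\Omega\Big(\sqrt{n/\log n}+n/\sqrt T\Big).$$

**Theorem 4.2.** *A non-adaptive algorithm that distinguishes $\mathbf D_S(A,B)=0$ from $\mathbf D_S(A,B)\ge T$ with probability at least $2/3$ needs $\Omega\big(n/(T^{1/4}\sqrt{\log n})\big)$ IP queries.*

Under any translation, every row of $A$ crosses every column of $B$. So the usual birthday argument, that the inspected parts do not meet, is unavailable. We show instead that the answers say little about the entries where they meet.

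**Overlapping constraints.** Let $P$ be a finite set, and let $\nu$ be the uniform probability measure on $\{0,1\}^P$. For a nonempty $\mathcal X\subseteq\{0,1\}^P$ and $J\subseteq P$, restrict a uniform element of $\mathcal X$ to $J$. Let $\Delta(\mathcal X,J)$ be the total variation distance of this restriction from uniform. Part 2 below is the standard Shearer–Pinsker argument.

**Lemma 4.3.**

1. *If membership in $\mathcal X$ depends only on the coordinates in $I$, and membership in $\mathcal Y$ only on those in $J$, then*
$$\nu(\mathcal X\cap\mathcal Y)\ge\nu(\mathcal X)\,\nu(\mathcal Y)\,\big(1-\Delta(\mathcal X,J)-\Delta(\mathcal Y,I)\big).$$
2. *If $\mathcal X$ is fixed and $J$ is a random set containing each coordinate with probability at most $\rho$, then*
$$\mathbb E\,\Delta(\mathcal X,J)\le\sqrt{\tfrac\rho2\ln\big(1/\nu(\mathcal X)\big)}.$$

*Proof.* For part 1, restrict uniform elements of $\mathcal X$ and $\mathcal Y$ to $I\cap J$. Let $\varphi,\psi$ be the resulting densities with respect to the uniform measure. Given the coordinates in $I\cap J$, the events $\mathcal X$ and $\mathcal Y$ are independent. Hence
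$$\nu(\mathcal X\cap\mathcal Y)=\nu(\mathcal X)\nu(\mathcal Y)\,\mathbb E[\varphi\psi].$$
Now $\varphi\psi\ge1-(1-\varphi)_+-(1-\psi)_+$. Also $\mathbb E(1-\varphi)_+=\Delta(\mathcal X,I\cap J)\le\Delta(\mathcal X,J)$, and likewise for $\psi$.

For part 2, order $P$ and let $x$ be uniform in $\mathcal X$. Put $c_j=\ln2-H(x_j\mid x_{<j})\ge0$. By the chain rule, $\sum_jc_j=\ln(1/\nu(\mathcal X))$. Conditioning reduces entropy, so the relative entropy of $x_J$ from uniform is at most $\sum_{j\in J}c_j$. Apply Pinsker's and Jensen's inequalities. ∎

### 4.1 Proof of Theorem 4.1

**The term $n/\sqrt T$.** We use the diagonal blocks of [BGM21]. Let $A=0$. Let $B$ be either zero, or a matrix with exactly $T$ ones inside a random one of $N=\lfloor n/\lceil\sqrt T\rceil\rfloor$ disjoint diagonal blocks. The shift distances are $0$ and $T$.

The probability of a positive output within $Q$ queries differs by at least $1/3$ between the two cases. For fixed coins, the first $Q$ queries on the zero input meet at most $Q$ blocks. So $Q/N\ge1/3$.

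**Description of matrices $A$ and $B$ for the other term.** Fix a binary matrix $E$ with exactly $T$ ones.

- **No:** $A$ and $B$ are independent and uniform.
- **Yes:** $A$ and $s\in G$ are independent and uniform, and $B=(A\oplus E)^s$.

In the No case, Hoeffding's inequality and a union bound give $\mathbf D_S\ge n^2/3$ with probability $1-o(1)$.

In the Yes case, $f(-s)=T$. For $r\ne0$,
$$f(r-s)=\sum_g A(g)\oplus A(g+r)\oplus E(g+r).$$
Drop one term from each cycle of the map $g\mapsto g+r$. At least $n^2/2$ terms remain, and they are independent uniform bits. So, with probability $1-o(1)$, all these distances exceed $n^2/5$, and $\mathbf D_S=T$.

Stop the algorithm after $Q$ queries, and accept if it has returned a value at most $3T/2$. Since $3T/2<n^2/6$, the acceptance probabilities differ by at least $1/3-o(1)$. Fix coins that preserve this gap.

**Comparing transcripts.** The inputs that produce a transcript $\theta$ form a product set $\mathcal X\times\mathcal Y$. Membership in $\mathcal X$ depends only on the union $I$ of the lines queried in $A$. Membership in $\mathcal Y$ depends only on the union $J$ of those queried in $B$. With $\mathcal Y_s=\{A:(A\oplus E)^s\in\mathcal Y\}$, we have
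$$P_{\rm No}(\theta)=\nu(\mathcal X)\nu(\mathcal Y),\qquad P_{\rm Yes}(\theta)=\mathbb E_s\,\nu(\mathcal X\cap\mathcal Y_s).$$

The set $\mathcal Y_s$ has measure $\nu(\mathcal Y)$, depends only on $J+s$, and satisfies $\Delta(\mathcal Y_s,I)=\Delta(\mathcal Y,I-s)$. Each of $J+s$ and $I-s$ contains any fixed position with probability at most $Q/n$. Lemma 4.3 and the inequality $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$ give
$$P_{\rm No}(\theta)-P_{\rm Yes}(\theta)\le P_{\rm No}(\theta)\sqrt{\frac Qn\ln\frac1{P_{\rm No}(\theta)}}.$$

Answers lie in $\{0,\dots,n\}$, so the transcript has entropy at most $Q\ln(n+1)$. By Jensen's inequality, the two transcript distributions are at total variation distance at most $Q\sqrt{\ln(n+1)/n}$. Hence $Q=\Omega(\sqrt{n/\log n})$. ∎

### 4.2 Proof of Theorem 4.2

**Description of matrices $A$ and $B$.** Let $\ell=\max\{15,\lceil\sqrt{3T}\rceil\}\le n$. Choose independent uniform locations $u,u'\in G$. The matrix $A$ is zero outside an $\ell\times\ell$ window at $u$, which holds a uniform binary pattern $x$. The matrix $B$ similarly holds a pattern $y$ at $u'$.

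- **Yes:** $y=x$, so $\mathbf D_S=0$.
- **No:** $y$ is uniform and independent of $x$.

In the No case, the number of mismatches inside the window of $A$ is $\mathrm{Bin}(\ell^2,1/2)$ for each shift. At most $4\ell^2$ shifts make the windows overlap, and all other shifts give the same count. So $\mathbf D_S\ge\ell^2/3\ge T$, except with probability at most $(4\ell^2+1)e^{-\ell^2/18}<0.01$.

**Comparing transcripts.** Fix coins for which the acceptance probabilities differ by at least $0.3$. This fixes all $Q$ queries. Reveal $u$ and $u'$ to the algorithm.

The answers from $A$ confine $x$ to a set $\mathcal X$ that is determined by $(u,x)$. Membership in $\mathcal X$ depends only on the set $I(u)$ of window positions covered by the lines queried in $A$. Define $\mathcal Y$ and $J(u')$ in the same way for $B$. By Lemma 4.3(1), the total variation distance between the two cases is at most
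$$\mathbb E_{\rm No}\big[\Delta(\mathcal X,J(u'))+\Delta(\mathcal Y,I(u))\big].$$

The set $J(u')$ is independent of $\mathcal X$, and it contains each window position with probability at most $Q/n$. A fixed line meets the window with probability $\ell/n$, and otherwise its answer is zero. Therefore
$$\mathbb E\ln\big(1/\nu(\mathcal X)\big)=H(\text{answers from }A\mid u)\le\frac{Q\ell}n\ln(n+1).$$
The same holds with the two matrices exchanged. Lemma 4.3(2) and Jensen's inequality now give $0.3\le(Q/n)\sqrt{2\ell\ln(n+1)}$. Since $\ell=O(\sqrt T)$, the theorem follows. ∎

## 5 Conclusion

For binary matrices at shift distance $1\le D\le n^2/10$, estimating $D$ to a small constant relative error takes $\sqrt n+n/\sqrt D$ IP queries, up to polylogarithmic factors. The alignment is therefore essentially free when $D\le n$, and it determines the cost when $D$ is larger.

Our algorithm uses the fact that, for binary matrices, Hamming distance equals squared Euclidean distance. The aligned algorithm of [BGM21] allows arbitrary real entries.

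**Open problems.** What is the IP query complexity of the shift distance for arbitrary real matrices? For binary matrices, is Theorem 4.2 tight up to polylogarithmic factors?

## Appendix A. Proof of Lemma 2.4

It suffices to achieve error $O(\delta)\|x\|\|y\|$ with probability $0.9$. We can then rescale $\delta$ and take the median of $O(\log n)$ independent copies.

**Fourier coefficients from binary queries.** Let $\omega=e^{2\pi\mathrm i/n}$ and $(Fx)_k=n^{-1/2}\sum_jx_j\omega^{-jk}$. By Parseval's identity,
$$\sum_jx_jy_{j+b}=\sum_k\overline{(Fx)_k}\,(Fy)_k\,\omega^{bk}.$$
Let $\beta=\lceil\log_2(n/\delta)\rceil$. Round the real and imaginary parts of the entries of $F$ to the nearest multiples of $2^{-\beta}$. The result $\widetilde F$ is within $\delta$ of $F$ in operator norm. Writing $\widetilde x=\widetilde Fx$, we get
$$\Big|\sum_k\overline{\widetilde x_k}\,\widetilde y_k\,\omega^{bk}-\sum_jx_jy_{j+b}\Big|\le3\delta\|x\|\|y\|.\tag{6}$$

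The inner product of $x$ with a vector of $L$-bit integers takes $O(L)$ IP queries: split the vector by sign and by binary digit. Hence $\widetilde O(1)$ queries give the exact value of any combination of the real and imaginary parts of the $\widetilde x_k$ whose coefficients are $\widetilde O(1)$-bit integers.

By Proposition 2.2(2), compute $N_x\in[\|\widetilde x\|^2,2\|\widetilde x\|^2]$, and regard it as fixed. If $N_x=0$, then $x=0$ and all its correlations vanish. Otherwise put $\alpha_k(x)=|\widetilde x_k|^2/N_x$, so that $\sum_k\alpha_k(x)\le1$.

A nonzero $\widetilde x_k$ has modulus at least $2^{-\beta}/m$, and $N_x\le8n$. So there is an integer $L=O(\log(nm/\delta))$, independent of $x$, such that every nonzero $\alpha_k(x)$ is at least $4^{-L}$.

**The sketch.** The common random string supplies independent variables $h_k\in\{0,\dots,L\}$ with $\Pr[h_k\ge j]=4^{-j}$ for $0\le j\le L$. The sketch consists of $N_x$ and the pairs $(k,\widetilde x_k)$ for
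$$k\in\Gamma(x)=\{k:4^{h_k}\alpha_k(x)\ge\delta^2\}.$$

To find $\Gamma(x)$, call $\sum_{k\in I}4^{h_k}\alpha_k(x)$ the *mass* of an interval $I$. Apply Proposition 2.2(2) to the real and imaginary parts of $(2^{h_k}\widetilde x_k)_{k\in I}$. With $\widetilde O(1)$ queries, this gives an estimate between the mass and twice the mass.

Descend a balanced binary tree of intervals, keeping an interval when its estimate is at least $\delta^2$. At each kept leaf, query $\widetilde x_k$ and test whether $k\in\Gamma(x)$. Every element of $\Gamma(x)$ is reached, and every kept interval has mass at least $\delta^2/2$.

Since $\mathbb E\,4^{h_k}\le L+1$, the total mass is at most $100(L+1)$ with probability at least $0.99$. In that case at most $200(L+1)/\delta^2$ intervals are kept on each level. We abort if this number is exceeded, and an aborted sketch gives the estimate $0$. The sketch therefore costs $\widetilde O(1)$ queries.

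**Decoding.** Suppose $\widetilde x_k\widetilde y_k\ne0$. Then $q_k=\Pr[k\in\Gamma(x)\cap\Gamma(y)]$ equals $4^{-j}$, where $j$ is the least nonnegative integer with
$$4^j\min\{\alpha_k(x),\alpha_k(y)\}\ge\delta^2.$$
For $k\in\Gamma(x)\cap\Gamma(y)$, the two sketches determine $q_k$. Output the real part of
$$V=\sum_{k\in\Gamma(x)\cap\Gamma(y)}\frac{\overline{\widetilde x_k}\,\widetilde y_k\,\omega^{bk}}{q_k}.$$

The mean of $V$ is the Fourier sum in (6). The contributions of different $k$ are independent, and those with $q_k=1$ have no variance. If $q_k<1$, the minimality of $j$ gives $q_k>\min\{\alpha_k(x),\alpha_k(y)\}/(4\delta^2)$. Therefore
$$\mathbb E|V-\mathbb EV|^2\le4\delta^2N_xN_y\sum_k\max\{\alpha_k(x),\alpha_k(y)\}\le8\delta^2N_xN_y=O(\delta^2)\|x\|^2\|y\|^2.$$
By Chebyshev's inequality and (6), the error is $O(\delta)\|x\|\|y\|$ with probability at least $0.99$. Allowing for the two possible aborts and for failures of the mass estimates leaves probability at least $0.9$. ∎
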